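# A note on directional perturbations of Karush–Kuhn–Tucker systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved that a solution of the linearized Karush–Kuhn–Tucker (KKT) system is tangent to an arc of solutions of the directionally perturbed system, provided that the data are smooth and Gollan's condition holds on a corresponding branch. The multiplier need not be unique. Their proof invokes a stability theorem for general constraint systems. We give a short proof that uses only the classical implicit function theorem, and yields existence and uniqueness of the arc at once. It also shows that the hypothesis forces strict complementarity in the linearized system, so that their existence theorem and its uniqueness corollary have equivalent assumptions.

**Key words:** KKT system, Directional perturbation, Gollan's condition, Implicit function theorem

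**AMS subject classifications:** 90C31, 90C30

## 1. Introduction

Given $\Phi:\mathbf R^s\times\mathbf R^n\to\mathbf R^n$ and $G:\mathbf R^s\times\mathbf R^n\to\mathbf R^m$, put
$$\Psi(\sigma,x,\mu)=\Phi(\sigma,x)-\Big(\frac{\partial G}{\partial x}(\sigma,x)\Big)^T\mu .$$
For each value of the parameter $\sigma\in\mathbf R^s$, let $KKT(\sigma)$ denote the set of pairs $y=(x,\mu)\in\mathbf R^n\times\mathbf R^m$ solving the *KKT system*
$$\Psi(\sigma,x,\mu)=0,\qquad \mu\ge0,\quad G(\sigma,x)\ge0,\quad \langle\mu,G(\sigma,x)\rangle=0. \tag{1.1}$$
We fix a base solution $\bar y=(\bar x,\bar\mu)\in KKT(\bar\sigma)$ and write $\bar z=(\bar\sigma,\bar y)$. Throughout, $\Phi$, $G$ and $\partial G/\partial x$ are continuously differentiable near $(\bar\sigma,\bar x)$.

The question is whether this particular solution survives when the parameter moves along an arc $\bar\sigma+td+o(t)$, $t\ge0$. Robinson's strong regularity [12] guarantees that it does, but requires $\bar\mu$ to be the only multiplier associated with $\bar x$. For the behavior of primal solutions when multipliers are not unique, see [10, 11] and the book [2].

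Izmailov and Solodov [7, Theorem 2.1] obtained an arc of primal-dual solutions $\bar y+t\eta+o(t)$ without uniqueness of the multiplier. They assume that $(d,\eta)$ solves the linearized system, and that Gollan's regularity condition [4] holds on a corresponding branch of (1.1). Existence is then deduced from a directional stability theorem for general constraint systems, for which they refer to [2]; see [1] for later results of this type. Uniqueness of the arc is proved separately [7, Corollary 2.1], under a strict complementarity assumption on $(d,\eta)$.

A general stability theorem has two difficulties to overcome. The equations may be underdetermined. Moreover, the prescribed direction may satisfy the linearized inequalities only weakly, and must then be corrected by means of the strictly feasible direction that Gollan's condition supplies. Our observation is that neither difficulty arises here. *A branch has as many equations as unknowns, so the strictly feasible direction is the prescribed one.* It is therefore enough to solve the equations and check signs. In Section 2 we prove both results of [7] in this way, under their original hypotheses. In Section 3 we show that these hypotheses are equivalent. The examples of Section 4 show that neither part of Gollan's condition can be omitted.

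Applying the implicit function theorem to the active constraints is a classical device; see Fiacco [3], and [8, 9, 11] for its use on several active sets in the absence of strict complementarity. The branches, and the square system considered below, are taken from [7], where that system serves to prove uniqueness. Izmailov returned to the subject in [5, 6], and [6] announces direct piecewise justifications of known Lipschitz stability results. We have not had access to the full texts of these two papers, and cannot exclude an overlap with them.

As for notation, $y_J$ is the subvector of $y$ with indices in $J$, and vector inequalities are componentwise. A prime denotes the derivative with respect to all the variables. Assertions about arcs concern small $t\ge0$, as in [7], and a mapping that is $o(t)$ is understood to vanish at $t=0$. The set $\{1,\dots,m\}$ is the disjoint union of
$$I_+=\{i\mid\bar\mu_i>0\},\qquad I_0=\{i\mid\bar\mu_i=G_i(\bar\sigma,\bar x)=0\},\qquad N=\{i\mid G_i(\bar\sigma,\bar x)>0\}.$$

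The only result we use without proof is the following (e.g., [13, Theorem 9.28]).

**Implicit function theorem.** *Let a mapping $h$ from $\mathbf R^s\times\mathbf R^k$ to $\mathbf R^k$ be continuously differentiable near $\bar z=(\bar\sigma,\bar y)$, with $h(\bar z)=0$ and $\frac{\partial h}{\partial y}(\bar z)$ invertible. Then there is a continuously differentiable mapping $\varphi$, defined near $\bar\sigma$, such that $\varphi(\bar\sigma)=\bar y$ and, for $(\sigma,y)$ near $\bar z$, the equality $h(\sigma,y)=0$ holds if and only if $y=\varphi(\sigma)$.*

## 2. Existence and uniqueness of perturbed solutions

We begin with the setting of [7]. For $d\in\mathbf R^s$ and $\eta=(\xi,\nu)\in\mathbf R^n\times\mathbf R^m$, put $\gamma=G'(\bar\sigma,\bar x)(d,\xi)$. The cone $\mathcal L$ consists of the pairs $(d,\eta)$ solving the linearized system
$$\begin{gathered}\Psi'(\bar z)(d,\eta)=0,\qquad \gamma_{I_+}=0,\qquad \nu_N=0,\\ \nu_i\ge0,\quad\gamma_i\ge0,\quad\nu_i\gamma_i=0,\qquad i\in I_0.\end{gathered}\tag{2.1}$$
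Fix $(d,\eta)\in\mathcal L$. It splits $I_0$ into
$$I_0^+=\{i\in I_0\mid\nu_i>0\},\qquad I_0^N=\{i\in I_0\mid\gamma_i>0\},\qquad I_0^0=\{i\in I_0\mid\nu_i=\gamma_i=0\}.$$
For a partition $(I_0^1,I_0^2)$ of $I_0^0$, set
$$I_1=I_0^1\cup I_0^+,\qquad I_2=I_0^2\cup I_0^N,\qquad J=I_1\cup I_+,\qquad K=I_2\cup N.$$
Thus $(J,K)$ is a partition of $\{1,\dots,m\}$. The corresponding *branch* is the system $h=0$, $g\ge0$, where
$$h(\sigma,y)=\big(\Psi(\sigma,x,\mu),\,G_J(\sigma,x),\,\mu_K\big)\in\mathbf R^{n+m},\qquad g(\sigma,y)=\big(\mu_J,\,G_K(\sigma,x)\big)\in\mathbf R^m .$$
(The inequalities indexed by $I_+$ and $N$ are left out in [7]. They are strict at $\bar z$, and so do not affect the regularity condition below.)

The choice of $J$ and $K$, together with (2.1), gives
$$h(\bar z)=0,\qquad g(\bar z)\ge0,\qquad h'(\bar z)(d,\eta)=0. \tag{2.2}$$
Also, by the complementarity condition in (1.1),
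$$\text{if } g(\sigma,y)>0,\ \text{ then }\quad y\in KKT(\sigma)\iff h(\sigma,y)=0. \tag{2.3}$$

*Gollan's condition* for the branch, at $\bar z$ in the direction $d$, consists of two requirements:

- **(G1)** $\frac{\partial h}{\partial y}(\bar z)$ has full row rank.
- **(G2)** There exists $\bar\eta\in\mathbf R^{n+m}$ such that $h'(\bar z)(d,\bar\eta)=0$, and $g_i'(\bar z)(d,\bar\eta)>0$ whenever $g_i(\bar z)=0$.

To match this with the matrix form used in [7], let
$$M_J=\begin{pmatrix}\frac{\partial\Psi}{\partial x}(\bar z)&-\big(\frac{\partial G_J}{\partial x}(\bar\sigma,\bar x)\big)^T\\[4pt] \frac{\partial G_J}{\partial x}(\bar\sigma,\bar x)&0\end{pmatrix}.$$
With the unknowns ordered as $(x,\mu_J,\mu_K)$, the matrix $\frac{\partial h}{\partial y}(\bar z)$ is block triangular, its diagonal blocks being $M_J$ and an identity matrix. Hence (G1) says that $\det M_J\ne0$. The components of $g$ that vanish at $\bar z$ are $\mu_{I_1}$ and $G_{I_2}$. Hence (G2) asks for $\bar\eta=(\bar\xi,\bar\nu)$ with $\bar\nu_K=0$ and
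$$\Psi'(\bar z)(d,\bar\eta)=0,\quad G_J'(\bar\sigma,\bar x)(d,\bar\xi)=0,\quad \bar\nu_{I_1}>0,\quad G'_{I_2}(\bar\sigma,\bar x)(d,\bar\xi)>0 .$$
These are conditions (2.4) and (2.5) of [7], respectively.

The existence assertion below is [7, Theorem 2.1].

**Theorem 2.1.** *Let $\bar y\in KKT(\bar\sigma)$ and $(d,\eta)\in\mathcal L$, and let (G1) and (G2) hold for some partition $(I_0^1,I_0^2)$ of $I_0^0$.*

*Then to each $\rho:\mathbf R_+\to\mathbf R^s$ with $\rho(t)=o(t)$ there corresponds $r:\mathbf R_+\to\mathbf R^{n+m}$ with $r(t)=o(t)$ such that*
$$\bar y+t\eta+r(t)\in KKT(\bar\sigma+td+\rho(t))$$
*for all small $t\ge0$. Any two such mappings $r$ coincide for all small $t$.*

*Proof.* The matrix $\frac{\partial h}{\partial y}(\bar z)$ is square, so (G1) makes it invertible. Let $\varphi$ be the implicit function defined by $h=0$. By invertibility, the linear equation $h'(\bar z)(d,w)=0$ has only one solution $w$. It is solved by $\eta$ according to (2.2), by $\bar\eta$ according to (G2), and by $\varphi'(\bar\sigma)d$ according to the chain rule. Therefore
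$$\eta=\bar\eta=\varphi'(\bar\sigma)d. \tag{2.4}$$

Put $\sigma(t)=\bar\sigma+td+\rho(t)$, and take any arc $y(t)=\bar y+t\eta+o(t)$. By (2.4), for all small $t>0$,
$$g(\sigma(t),y(t))=g(\bar z)+t\,g'(\bar z)(d,\bar\eta)+o(t)>0,$$
because each component either is positive at $\bar z$, or vanishes there and has positive slope by (G2). For small $t>0$, (2.3) now gives
$$y(t)\in KKT(\sigma(t))\iff h(\sigma(t),y(t))=0\iff y(t)=\varphi(\sigma(t)).$$
This proves uniqueness. It also proves existence, since (2.4) shows that $\varphi(\sigma(t))=\bar y+t\eta+o(t)$ is itself such an arc, and $\varphi(\sigma(0))=\bar y\in KKT(\bar\sigma)$. $\square$

We recover [7, Corollary 2.1] as follows.

**Corollary 2.1.** *Let $\bar y\in KKT(\bar\sigma)$ and $(d,\eta)\in\mathcal L$, and suppose that*
$$I_0^0=\emptyset,\qquad \det M_{I_0^+\cup I_+}\ne0. \tag{2.5}$$
*Then both conclusions of Theorem 2.1 hold.*

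*Proof.* Here $I_1=I_0^+$ and $I_2=I_0^N$. The determinant condition is (G1), and $\bar\eta=\eta$ satisfies (G2) by (2.2) and the definitions of $I_0^+$ and $I_0^N$. $\square$

## 3. Connections with strict complementarity

In [7], the strict complementarity condition $I_0^0=\emptyset$ is introduced as an extra assumption, to obtain uniqueness. Identity (2.4) shows that it is already contained in Gollan's condition.

**Proposition 3.1.** *Let $\bar y\in KKT(\bar\sigma)$ and $(d,\eta)\in\mathcal L$. Conditions (G1) and (G2) hold for some partition of $I_0^0$ if and only if (2.5) holds.*

*Proof.* The "if" part was checked in the proof of Corollary 2.1. Conversely, (G1) and (G2) imply that $\eta=\bar\eta$, and so $\nu_{I_1}>0$ and $\gamma_{I_2}>0$. Since $I_1\cup I_2=I_0$, no $i\in I_0$ has $\nu_i=\gamma_i=0$. Thus $I_0^0=\emptyset$ and $J=I_0^+\cup I_+$, and (G1) becomes the determinant condition in (2.5). $\square$

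The mapping $\varphi$ does not depend on $\rho$. In fact, it describes all the solutions in a conic neighborhood of the direction $(d,\eta)$.

**Proposition 3.2.** *Under the assumptions of Theorem 2.1, there exists $\delta>0$ such that, whenever $0<t\le\delta$, $\|\tilde d-d\|\le\delta$ and $\|\tilde\eta-\eta\|\le\delta$,*
$$\bar y+t\tilde\eta\in KKT(\bar\sigma+t\tilde d)\iff \bar y+t\tilde\eta=\varphi(\bar\sigma+t\tilde d).$$

*Proof.* The expansion $g(\bar z+t\zeta)=g(\bar z)+t\,g'(\bar z)\zeta+o(t)$ is uniform for $\zeta$ in a bounded set. By (2.4) and (G2), the slopes $g_i'(\bar z)\zeta$ of the components vanishing at $\bar z$ exceed a positive constant for $\zeta$ near $(d,\eta)$. Hence, for $\delta$ small enough, $g>0$ at all the points in question. It remains to apply (2.3) and the definition of $\varphi$. $\square$

Taking $\tilde d=d+\rho(t)/t$, we see that uniqueness also holds for each small $t>0$ separately: $KKT(\bar\sigma+td+\rho(t))$ has exactly one element within distance $\delta t$ of $\bar y+t\eta$.

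## 4. Two examples

The first example illustrates the proof when the multiplier is not unique. It also shows that the strict inequalities in (G2) cannot be replaced by weak ones.

**Example 4.1** (data from [2, Example 4.99] and [7, Example 4.2]). Let $s=n=m=2$, $\Phi(\sigma,x)=(x_1-1,\,x_2)$, $G(\sigma,x)=(-x_1,\,-x_1-\sigma_1x_2-\sigma_2)$, $\bar\sigma=0$ and $\bar x=0$. Then
$$\Psi(\sigma,x,\mu)=(x_1-1+\mu_1+\mu_2,\ x_2+\sigma_1\mu_2),$$
and every $\mu\ge0$ with $\mu_1+\mu_2=1$ is a multiplier. Choose $\bar\mu=(0,1)$, so that $I_0=\{1\}$ and $I_+=\{2\}$. For $J=\{2\}$ we have $\det M_J=1$, and the solution $\varphi(\sigma)$ of $h=0$ is
$$x_1=\frac{\sigma_1^2-\sigma_2}{1+\sigma_1^2},\qquad x_2=-\frac{\sigma_1(1+\sigma_2)}{1+\sigma_1^2},\qquad \mu_1=0,\qquad \mu_2=\frac{1+\sigma_2}{1+\sigma_1^2}.$$
It satisfies (1.1) exactly when $\sigma_2\ge\sigma_1^2$. Its derivative at $0$ in the direction $d$ is $\eta=((-d_2,-d_1),(0,d_2))$, and $(d,\eta)\in\mathcal L$ for $d_2\ge0$.

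If $d_2>0$, then (2.5) holds. Every arc $td+o(t)$ indeed lies in the region $\sigma_2>\sigma_1^2$ for small $t>0$.

If $d=(1,0)$, then $I_0^0=\{1\}$. For $J=\{2\}$, condition (G1) still holds, and so does (G2) with weak inequalities. Yet $KKT((t,0))$ contains no point with $\mu_2>0$ when $t>0$. Such a point would satisfy $x_2=-t\mu_2$ and $G_2=0$, whence $x_1=t^2\mu_2>0$, contrary to $G_1\ge0$.

The second example shows that (G1) cannot be omitted.

**Example 4.2.** Let $s=n=m=1$, $\Phi(\sigma,x)=x^2+\sigma^2$, $G(\sigma,x)=x+\sigma$ and $\bar z=0$. Take $d=1$ and $\eta=0$. Then $(d,\eta)\in\mathcal L$, $I_0^N=\{1\}$ and $J=\emptyset$. Condition (G2) holds with $\bar\eta=\eta$, while $M_J=0$. If $\sigma=t$ and $x=o(t)$, then $G>0$ for small $t>0$. Complementarity forces $\mu=0$, and then $\Psi=x^2+t^2\ne0$. Thus there is no arc of solutions of the required form.
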